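# The Sample Complexity of Property Testing Sums of Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many Gaussian samples are needed to test whether a polynomial of degree $2d\ge 4$ in $n$ variables is a sum of squares of norm at most 1. At any sufficiently small constant distance, the answer is $\Theta(n^d)$ for testers with one-sided error and $\Theta(n^{d-1})$ for testers with two-sided error. The previous lower bound, due to Potechin and Yang, was $n^{d/2-\delta}$ and applied only to one-sided testers. For one-sided testers we also find the dependence on the distance, up to logarithmic factors. The one-sided bounds come from interpolation and uniform convergence. For the two-sided lower bound, we disguise the quaternionic Cauchy–Schwarz form as a sum of squares. For the two-sided upper bound, we show that it is enough to know how the input is distributed jointly with polynomials of degree less than $d$.

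## 1 Introduction

A property tester must tell objects that have a property from objects that are far from having it, after seeing little of its input [Gol17]. When the tester receives only random samples, it is natural to ask whether testing is cheaper than learning, and whether it helps to be allowed to reject a YES instance occasionally.

Writing a polynomial as a sum of squares is the basic way to certify that it is non-negative, and such certificates underlie the hierarchies of Parrilo and Lasserre [Par00, Las01]. Hilbert [Hil88] showed that some non-negative polynomials have no such certificate. A tester for sums of squares therefore has to do more than look for a negative value.

Potechin and Yang [PY17] introduced the problem of testing sums of squares from Gaussian samples. They proved that for $d\ge2$ and $\delta>0$ there is a distance $\epsilon>0$ at which a tester that never rejects a YES instance needs $n^{d/2-\delta}$ samples. Their idea was to interpolate the square roots of the observed values by a polynomial of small norm. They asked what happens when the tester may err on YES instances. To our knowledge, that question has remained open, as has the gap between their bound and the $O(n^{2d})$ samples that determine the polynomial. We settle both for random samples.

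Our proofs use ideas from several other areas. Gram matrices of random tensors and polynomial kernels are studied in [AHH12, LY22, KNH24], and we claim no novelty for the rough estimate of this kind that we need. The quaternionic form in our two-sided lower bound appears in the work of Ge and Tang [GT18], who show that it is not a sum of squares. The decomposition of Gaussian polynomials into nearly Gaussian pieces was developed by De and Servedio [DS14], following Kane [Kan17], and in a limiting form by Herry, Malicet and Poly [HMP24].

### 1.1 Results and Outline

Let $m_1(n,d,\epsilon)$ and $m_2(n,d,\epsilon)$ be the numbers of samples needed in degree $2d$ and at distance $\epsilon$, with one-sided and two-sided error respectively. Our main theorem determines both.

**Theorem 1.1.** *For every $d\ge2$ there is an $\epsilon_0>0$ such that, for every fixed $\epsilon\in(0,\epsilon_0]$, as $n\to\infty$,*
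$$m_1(n,d,\epsilon)=\Theta(n^{d})\qquad\text{and}\qquad m_2(n,d,\epsilon)=\Theta(n^{d-1}).$$

The first statement doubles the exponent of [PY17] and shows that the new exponent is optimal. Since $d-1\ge d/2$, the second statement exceeds the bound of [PY17] even without the one-sided restriction. Both lower bounds hold for inputs of norm at most 1.

For one-sided testers we prove a bound that is uniform in $\epsilon$.

**Theorem 1.2.** *For every $d\ge2$ there are $c,C,\epsilon_0>0$ such that for all $n\ge C$ and $\epsilon\in(0,\epsilon_0]$,*
$$c\min\Big\{n^{2d},\ n^d+\frac{n^d}{\epsilon^2\log^{2d+1}n}\Big\}\ \le\ m_1(n,d,\epsilon)\ \le\ C\min\Big\{n^{2d},\ \frac{n^d}{\epsilon^2}\Big\}.$$

Section 2 defines the problem and states the results we quote. Sections 3 and 4 prove the upper and lower bounds of Theorem 1.2. Section 5 describes limits of sums of squares as the number of variables grows. We use this description for the two-sided tester in Section 6 and for the two-sided lower bound in Section 7.

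## 2 Preliminaries

Our conventions are as follows.

1. The integer $d\ge2$ is fixed. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $d$, and they may change from line to line.
2. Polynomials are evaluated at standard Gaussian points, and $\|f\|=(\mathbb Ef^2)^{1/2}$. Distances between polynomials are measured in this norm. The Hermite products $h_I$ form an orthonormal basis.
3. We write $|v|$ for the Euclidean norm of a vector. For matrices, $\|M\|$ and $\|M\|_F$ are the operator and Frobenius norms.
4. The symbols $\sigma_1,\sigma_2,\dots$ denote independent uniform signs.

**Definition 2.1.** Let $\mathcal S$ be the cone of sums of squares of degree at most $2d$ in $n$ variables, and let $\mathcal Y=\{s\in\mathcal S:\|s\|\le1\}$. A *tester* receives $(p_i,f(p_i))_{i\le m}$, where $\deg f\le 2d$ and the $p_i\sim\mathcal N(0,I_n)$ are independent. It must reject with probability at least $2/3$ when $\operatorname{dist}(f,\mathcal Y)\ge\epsilon$. When $f\in\mathcal Y$, a *one-sided* tester must accept with probability 1, and a *two-sided* tester must accept with probability at least $2/3$.

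The one-sided problem is that of [PY17, Section 4]. We use the standard facts that $\mathcal S$ is closed and has nonempty interior among polynomials of degree at most $2d$. Averaging over some of the variables preserves sums of squares, because
$$\mathbb E_x\Big(\sum_I g_I(y)h_I(x)\Big)^2=\sum_Ig_I(y)^2.\tag{1}$$

Gaussian hypercontractivity [Jan97, Chapter 5] states that $(\mathbb E|g|^q)^{1/q}\le(q-1)^{t/2}\|g\|$ when $\deg g\le t$ and $q\ge2$. Hence $\|g^2\|\le3^d\|g\|^2$ when $\deg g\le d$. By the triangle inequality,
$$\mathbb Es\le\|s\|\le3^d\,\mathbb Es\qquad(s\in\mathcal S).\tag{2}$$

Let $\Psi(p,t)$ be bounded by 1 in absolute value and 1-Lipschitz in $t$. Symmetrization and contraction [LT91, Lemma 6.3 and Theorem 4.12] give, for any bounded class $\mathcal F$ of polynomials of bounded degree,
$$\mathbb E\sup_{g\in\mathcal F}\Big|\frac1m\sum_i\Psi(p_i,g(p_i))-\mathbb E\Psi(p,g(p))\Big|\le\frac2{\sqrt m}+\frac4m\,\mathbb E\sup_{g\in\mathcal F}\Big|\sum_i\sigma_ig(p_i)\Big|.\tag{3}$$

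For fixed $N\times N$ matrices $B_i$, the matrix Khintchine inequality [Tro15, Theorem 4.1.1] states that
$$\mathbb E\Big\|\sum_i\sigma_iB_i\Big\|\le\sqrt{2\log(2N)}\,\max\Big\{\Big\|\sum_iB_iB_i^T\Big\|,\Big\|\sum_iB_i^TB_i\Big\|\Big\}^{1/2}.\tag{4}$$

Finally, the following theorem lets us avoid logarithmic losses in Theorem 1.1.

**Theorem 2.2** (Tikhomirov [Tik16, Corollary 2]). *Let $X_1,\dots,X_M$ be independent copies of a centered vector $X\in\mathbb R^D$, where $M\ge2D$. Suppose that $\mathbb EXX^T=I$ and $\mathbb E\langle X,a\rangle^8\le B$ for all unit vectors $a$. Then with probability at least $1-1/D$,*
$$\Big\|\sum_i(X_iX_i^T-I)\Big\|\le C_B\Big(\max_i|X_i|^2+\sqrt{MD}\Big).$$

**Corollary 2.3.** *Under the same hypotheses, but without requiring $X$ to be centered,*
$$\mathbb E\Big\|\sum_i(X_iX_i^T-I)\Big\|\le C'_B\Big(\mathbb E\max_i|X_i|^2+\sqrt{MD}\Big).$$

*Proof.* Multiplying $X$ by a random sign centers it and leaves $XX^T$ unchanged. The sum has expected squared Frobenius norm at most $M\,\mathbb E|X|^4\le MD^2\sqrt B$. By Cauchy–Schwarz, the exceptional event in Theorem 2.2 contributes at most $B^{1/4}\sqrt{MD}$. ∎

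## 3 Algorithm for one-sided testing

In this section we analyze the tester of [PY17], which accepts exactly when some $g\in\mathcal Y$ agrees with all the samples. This tester is one-sided. With $\binom{n+2d}{2d}$ samples the input is determined almost surely, so $m_1\le Cn^{2d}$. The rest of the upper bound in Theorem 1.2 follows from the next result, which uses the small-ball method of Koltchinskii and Mendelson [KM15].

**Theorem 3.1.** *Let $\deg f\le2d$, $0<\epsilon\le1$ and $m\ge Cn^d/\epsilon^2$. With probability at least $2/3$, every $g\in\mathcal Y$ that agrees with $f$ on the samples satisfies $\|f-g\|<\epsilon$.*

*Proof.* Let $H(p)\in\mathbb R^D$ list the Hermite products of degree at most $d$, where $D=\binom{n+d}d$. We may assume $m\ge 2D$. The univariate Hermite polynomials satisfy $h_j(t)^2\le C(1+t^2)^j$ for $j\le d$, so $|H(p)|^2\le C(n+|p|^2)^d$. Chi-squared tail bounds then give
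$$\mathbb E\max_i|H(p_i)|^2\le C(n+\log m)^d\le C\sqrt{mD}.$$

Every $g\in\mathcal Y$ can be written as $H^TMH$ with $M\succeq0$ and $\operatorname{tr}M=\mathbb Eg\le1$. Writing $H_i=H(p_i)$, we obtain
$$\mathbb E\sup_{g\in\mathcal Y}\Big|\sum_i\sigma_ig(p_i)\Big|\le\mathbb E\Big\|\sum_i\sigma_iH_iH_i^T\Big\|\le\sqrt m+2\,\mathbb E\Big\|\sum_i(H_iH_i^T-I)\Big\|\le C\sqrt{mD}.$$
The middle step is desymmetrization [LT91, Lemma 6.3]. The last step is Corollary 2.3, whose moment condition holds by hypercontractivity.

Take $\Psi(p,t)=\min\{|f(p)-t|,\epsilon\}$ and $\mathcal F=\mathcal Y$ in (3). The supremum on the left then has expectation at most $C\sqrt{D/m}$.

If $\|f-g\|\ge\epsilon$, hypercontractivity and the Paley–Zygmund inequality give
$$\Pr[|f-g|\ge\epsilon/2]\ge\tfrac9{16}\,81^{-d}.$$
So $\mathbb E\Psi(p,g(p))\ge c\epsilon$. If such a $g$ agrees with the samples, its empirical average is zero, and the supremum is at least $c\epsilon$. By Markov's inequality this has probability at most $C\epsilon^{-1}\sqrt{D/m}\le1/3$. ∎

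## 4 Norm bounds for interpolation and the one-sided lower bound

In this section we fit a member of $\mathcal Y$ to the samples of a polynomial that is far from $\mathcal S$. As in [PY17], the main step is to show that a Gram matrix is close to the identity.

### 4.1 Analysis of the Gram matrix

**Definition 4.1.** Let $1\le w\le2d$. For a Gaussian point $x=(x^{(1)},\dots,x^{(w)})\in(\mathbb R^b)^w$, its *feature vector of order $w$* is
$$\varphi(x)=x^{(1)}\otimes\dots\otimes x^{(w)}\in\mathbb R^N,\qquad N=b^w.$$
We put $u=\varphi/|\varphi|$. Given $m$ independent points $x_i$, we write $\varphi_i$ and $u_i$ for the corresponding vectors, $U$ for the matrix with columns $u_i$, and $K=U^TU$.

The coordinates of $\varphi$ are orthonormal polynomials of degree $w$. The vector $u$ is a tensor product of independent uniform unit vectors, and it is independent of $|\varphi|$. Since $\mathbb E|\varphi|^2=N$, hypercontractivity gives
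$$\mathbb Euu^T=I/N,\qquad\mathbb E|\langle a,\sqrt Nu\rangle|^q\le(q-1)^{wq/2}|a|^q\quad(q\ge2).\tag{5}$$

If $\Pi$ is a fixed orthogonal projection of rank $k$, then $|\Pi u|$ is a $\sqrt w$-Lipschitz function on the product of spheres, with mean at most $\sqrt{k/N}$. Concentration on products of spheres [Led01] and chi-squared tail bounds give
$$\Pr\big[|\Pi u|>\sqrt{k/N}+b^{-1/4}\big]\le Ce^{-c\sqrt b},\qquad\Pr\big[|\varphi|^2<N/2\big]\le Ce^{-cb}.\tag{6}$$

**Lemma 4.2.**

1. *For every $m$, $\mathbb E\|U\|^2\le C(1+m/N)$.*
2. *For every $\eta>0$ there is a $\gamma>0$ such that, if $b$ is large and $m\le\gamma N$, then $\Pr[\|K-I\|>1/4]\le\eta$.*

*Proof.* Adding columns cannot decrease $\|U\|$. So the first part follows from Corollary 2.3 with $X=\sqrt Nu$ and $M=\max\{m,2N\}$.

For the second part we may assume $m=\lfloor\gamma N\rfloor$ with $\gamma\le1$. We use decoupling as in [Ver12, Section 5.5]. Let $T$ be a uniform subset of $[m]$. Since $K-I$ has zero diagonal, it is four times the expectation of the matrix that retains only the $T\times T^c$ block of $K$. Therefore
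$$\mathbb E\|K-I\|\le4\max_T\mathbb E\|U_T^TU_{T^c}\|,$$
where $U_T$ consists of the columns indexed by $T$.

Condition on $U_T$, and let $\Pi$ project onto an $m$-dimensional subspace containing its columns. Then $\|U_T^TU_{T^c}\|\le\|U_T\|\,\|\Pi U_{T^c}\|$. Apply Corollary 2.3 in this subspace to $2m$ copies of $\sqrt N\,\Pi u$, using (6) to bound the maximum. This gives
$$\mathbb E\big[\|\Pi U_{T^c}\|^2\mid U_T\big]\le C\gamma+o(1)$$
as $b\to\infty$, uniformly in $T$ and $U_T$. With the first part, we get $\mathbb E\|K-I\|\le C\sqrt\gamma+o(1)$. Markov's inequality finishes the proof. ∎

**Corollary 4.3.** *Let $w=d$, let $b$ be large, and let $m\le cN$. With probability at least $0.9$, for every $v\in\mathbb R^m$ there is a polynomial $g$ of degree at most $d$ such that $g(x_i)=v_i$ for all $i$ and $\|g^2\|\le3^{d+1}|v|^2/N$.*

*Proof.* With probability at least $0.9$, we have $\|K-I\|\le1/4$ and $|\varphi_i|^2\ge N/2$ for all $i$. Put $a_i=v_i/|\varphi_i|$ and $g=\langle UK^{-1}a,\varphi\rangle$. Then $g(x_i)=v_i$ and $\|g\|^2=a^TK^{-1}a\le3|v|^2/N$. Now apply (2). ∎

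### 4.2 From interpolation to testing

An interpolating polynomial depends on the sample points, and Definition 2.1 allows a one-sided tester to reject each YES instance on a null set of points. A small random perturbation deals with this.

**Lemma 4.4.** *Let $\epsilon\le1/2$, and let $f_0$ have degree at most $2d$, norm at most 1 and distance at least $4\epsilon$ from $\mathcal S$. Suppose that with probability at least $1/2$, some $s\in\mathcal Y$ agrees with $f_0$ on $m$ random points. Then $m_1(n,d,\epsilon)>m$.*

*Proof.* Consider a one-sided tester with $m$ samples, and let $g$ be uniform in the convex body $\mathcal Y$. By Fubini's theorem, for almost every choice of points, the tester accepts the values of almost every member of $\mathcal Y$ with probability 1.

Fix such points for which $s$ exists. The polynomial $s/2+\epsilon g$ lies in $\mathcal Y$ and has a density, so it is accepted almost surely. On these points it has the same values as $f=f_0/2+\epsilon g$.

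Averaging over the points and $g$, the tester accepts $f$ with probability at least $1/2$. But for every $g$ we have $\|f\|\le1$ and $\operatorname{dist}(f,\mathcal S)\ge2\epsilon-\epsilon=\epsilon$. This is a contradiction. ∎

By Hilbert's theorem [Hil88], there is a non-negative form $f_H(y)$ of degree $2d$ in four variables that is not a sum of squares. Fix one with $\|f_H\|=1$.

**Lemma 4.5.** *There is a $\kappa>0$, depending only on $d$, such that $\operatorname{dist}(q(x)+\tau f_H(y),\mathcal S)\ge\kappa\tau$ for every $\tau>0$ and every polynomial $q$ in the remaining variables $x$.*

*Proof.* Consider the polynomials in $y$ of degree at most $2d$ whose homogeneous part of degree $2d$ is a sum of squares. They form a closed cone that does not contain $f_H$. Let $\kappa>0$ be its distance from $f_H$.

For $s\in\mathcal S$, the polynomial $\mathbb E_xs-\mathbb Eq$ lies in this cone by (1). Hence
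$$\|q+\tau f_H-s\|\ge\|\tau f_H-(\mathbb E_xs-\mathbb Eq)\|\ge\kappa\tau.\qquad∎$$

### 4.3 Construction of the interpolating sums of squares

Assume that $\epsilon\le\min\{\kappa/8,1/2\}$ and that $n$ is large. The next two propositions together give the lower bound in Theorem 1.2.

**Proposition 4.6.** $m_1(n,d,\epsilon)\ge cn^d$.

*Proof.* Take $f_0=f_H(y)$, and use features of order $d$ in the other variables, with $b=\lfloor(n-4)/d\rfloor$. With probability at least $0.9$, we have $\sum_if_H(y_i)\le10m$.

Following [PY17], we interpolate the values $v_i=\sqrt{f_H(y_i)}$. If $m\le cN$, Corollary 4.3 shows that with probability at least $0.8$ some $g^2\in\mathcal Y$ agrees with $f_0$ on the samples. Apply Lemmas 4.4 and 4.5. ∎

For small $\epsilon$ we perturb a positive definite quadratic form in the features. This is the approach used in ellipsoid fitting [PTVW23].

**Proposition 4.7.** $m_1(n,d,\epsilon)\ge c\min\{n^{2d},\ n^d/(\epsilon^2\log^{2d+1}n)\}$.

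*Proof.* Let $b=\lfloor(n-4)/(2d)\rfloor$ and $N=b^d$. Take feature vectors $\varphi,\varphi'$ of order $d$ in disjoint sets of variables, both disjoint from $y$. By Proposition 4.6, it suffices to rule out
$$N\le m\le c\min\{N^2,\ N/(\epsilon^2\log^{2d+1}n)\}.$$

Put $\alpha=3^{-d}/4$ and $\tau=4\epsilon/\kappa\le1/2$. For an $N\times N$ matrix $\Delta$, define
$$f_0=\frac\alpha N\big(|\varphi|^2+|\varphi'|^2\big)+\tau f_H(y),\qquad s_\Delta=\frac\alpha N\big(|\varphi|^2+|\varphi'|^2\big)+\varphi^T\Delta\varphi'.$$
By (2) and Lemma 4.5, $\|f_0\|\le1$ and $\operatorname{dist}(f_0,\mathcal S)\ge4\epsilon$. If $\|\Delta\|\le2\alpha/N$, then $s_\Delta$ is a positive semidefinite quadratic form in $(\varphi,\varphi')$. Its mean is $2\alpha$, so $s_\Delta\in\mathcal Y$ by (2).

The matrices $A_i=u_i(u_i')^T$ are normalized feature vectors of order $2d$. Let $K$ be their Gram matrix. With probability at least $0.9$, all of the following hold:
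$$\|K-I\|\le\tfrac14,\qquad\|U\|^2,\|U'\|^2\le\frac{Cm}N,\qquad|\varphi_i|^2,|\varphi_i'|^2\ge\frac N2,\qquad f_H(y_i)\le C\log^dn.\tag{7}$$
The first three follow from Lemma 4.2 and (6). The last follows from hypercontractivity with $q=(2d+1)\log n$ and a union bound.

On this event, put
$$A_i^*=\sum_j(K^{-1})_{ij}A_j,\qquad a_i=\frac{\tau f_H(y_i)}{|\varphi_i||\varphi_i'|},\qquad\Delta=\sum_ia_iA_i^*.$$
Since $\langle A_i,A_j^*\rangle=\delta_{ij}$, the polynomial $s_\Delta$ agrees with $f_0$ on the samples. It remains to bound $\|\Delta\|$.

For every unit vector $e$,
$$\sum_i|A_i^*e|^2\le\|K^{-1}\|^2\sum_j|A_je|^2\le2\|U'\|^2\le Cm/N,$$
and the same bound holds for the transposes.

Now multiply the first block of the $i$th sample point by $\sigma_i$. This preserves the law of the sample, the event (7) and the numbers $a_i$, and it replaces $A_i^*$ by $\sigma_iA_i^*$. So (4) and Markov's inequality show that, with total probability at least $0.8$,
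$$\|\Delta\|\le C\max_i|a_i|\sqrt{\frac{m\log n}N}\le\frac{C\epsilon\log^{d+1/2}n}{N}\sqrt{\frac mN}\le\frac{2\alpha}N,$$
provided $c$ is small enough. Apply Lemma 4.4. ∎

## 5 Limits of sums of squares

In this section we show that limits of polynomials are polynomials in independent Gaussian variables, where each variable remembers the degree it came from. Lemma 5.3 is a version of the decompositions in [DS14, HMP24]. We prove it in the form we need and then apply it to sums of squares.

Fix dimensions $n_j$ and a nonprincipal ultrafilter $\omega$ on the positive integers. Call a sequence $(g_j)$ of polynomials in $n_j$ variables *bounded* if its degrees and norms are bounded.

For finitely many bounded sequences, the joint laws of their values at a Gaussian point are tight, so they have a weak limit along $\omega$. These limits are consistent. Kolmogorov's extension theorem therefore gives random variables $[g_j]$ on one probability space, one for each bounded sequence, with these joint laws. Sums and products are respected almost surely. By hypercontractivity, all moments pass to the limit.

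Let $\mathcal P_t$ be the space of limits of sequences of degree at most $t$. It is isometric to an ultraproduct of Hilbert spaces, so it is closed in $L^2$. Hypercontractivity holds in $\mathcal P_t$, so multiplication $\mathcal P_s\times\mathcal P_t\to\mathcal P_{s+t}$ is continuous.

**Definition 5.1.** For $t\ge1$, let $\mathcal G_t$ consist of the elements of $\mathcal P_t$ that are orthogonal to $\mathcal P_{t-1}$ and to all products $gh$ with $g\in\mathcal P_a$, $h\in\mathcal P_{t-a}$ and $0<a<t$. Choose an orthonormal basis of each $\mathcal G_t$, and call its members *variables of weight $t$*. The weight of a monomial is the sum of the weights of its factors. The weight of a polynomial is the largest weight of its monomials.

A *flattening* of a tensor is the matrix obtained by dividing its indices into two nonempty groups. For a symmetric tensor $T$ of order $t$, let $I_t(T)$ be the degree-$t$ Hermite component of $\langle T,x^{\otimes t}\rangle$. We use the multivariate fourth moment theorem in the following form.

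**Theorem 5.2** (Nualart–Peccati [NP05], Peccati–Tudor [PT05]). *Suppose that the covariance matrix of $(I_{t_1}(T_{1,j}),\dots,I_{t_k}(T_{k,j}))$ tends to the identity as $j\to\infty$, where the orders $t_i\ge1$ are fixed. Suppose also that $\|MM^T\|_F\to0$ for every flattening $M$ of each $T_{i,j}$. Then these vectors converge in law to $\mathcal N(0,I_k)$.*

**Lemma 5.3.**

1. *The elements of $\mathcal G_t$ are exactly the limits $[I_t(T_j)]$ for which every flattening of $T_j$ has operator norm tending to 0 along $\omega$.*
2. *The variables are independent standard Gaussians.*
3. *The Hermite products of weight at most $t$ in the variables form an orthonormal basis of $\mathcal P_t$.*

*Proof.* An element of $\mathcal P_t$ is orthogonal to $\mathcal P_{t-1}$ exactly when it has the form $[I_t(T_j)]$. Let $g$ and $h$ have degrees at most $a$ and $t-a$, and let $A$ and $B$ be their symmetric coefficient tensors in those degrees. Then
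$$\mathbb E[I_t(T)gh]=t!\,\langle T,A\otimes B\rangle.$$
Also $\|g\|^2\ge a!\,|A|^2$, with equality when $g=I_a(A)$, and likewise for $h$. The operator norm of a flattening of $T$ is attained on symmetric $A$ and $B$. This proves the first part.

The spaces $\mathcal G_t$ are mutually orthogonal. Given finitely many variables, pass to a subsequence on which their joint law, covariances and flattening norms converge to their limits along $\omega$. Since $\|MM^T\|_F\le\|M\|\|M\|_F$, Theorem 5.2 gives the second part.

By definition, $\mathcal P_t$ is the closed span of $\mathcal G_t$, $\mathcal P_{t-1}$ and the products in Definition 5.1. By induction and continuity of multiplication, polynomials of weight at most $t$ are dense in $\mathcal P_t$. With the second part, this gives the third. ∎

**Definition 5.4.** For a set $\mathcal B$ of variables, let $\mathcal C_{\mathcal B}$ be the $L^2$ closure of the finite sums of squares of $\mathcal B$-measurable elements of $\mathcal P_d$. We write $\mathcal C$ when $\mathcal B$ contains all the variables.

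By Lemma 5.3, using only squares of polynomials of weight at most $d$ in $\mathcal B$ gives the same closure.

**Lemma 5.5.** *Let $f=[f_j]$, where $\deg f_j\le 2d$.*

1. *$f\in\mathcal C$ if and only if $\operatorname{dist}(f_j,\mathcal S)\to0$ along $\omega$.*
2. *If $f\in\mathcal C$, then $\mathbb E[f\mid\mathcal B]\in\mathcal C_{\mathcal B}$.*

*Proof.* The forward implication in the first part follows by choosing representatives of the squares. For the converse we use Maurey's sampling argument.

Let $s=\sum_ag_a^2\in\mathcal S$ be nonzero. Choose $a$ with probability $\|g_a\|^2/\mathbb Es$, and put $g=\sqrt{\mathbb Es}\,g_a/\|g_a\|$. The random polynomial $g^2$ has mean $s$ and norm at most $3^d\|s\|$. Averaging $r$ independent copies shows that $s$ is within $3^d\|s\|/\sqrt r$ of a sum of $r$ squares of polynomials of norm at most $\sqrt{\|s\|}$.

Apply this to the member of $\mathcal S$ nearest to $f_j$. For fixed $r$ the squares pass to the limit, so $\operatorname{dist}(f,\mathcal C)=O(r^{-1/2})$. Now let $r\to\infty$.

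The second part follows from (1) and the continuity of conditional expectation. ∎

## 6 Algorithm for two-sided testing

In this section we prove that $m_2(n,d,\epsilon)=O(n^{d-1})$ for every fixed $\epsilon>0$. The idea is that a polynomial of weight $2d$ is at most quadratic in the variables of weight $d$ or more. For quadratics, non-negativity already gives a sum of squares. So the tester only needs to search over polynomials of degree at most $d-1$.

### 6.1 Completing the square

Call a variable *low* if its weight is at most $d-1$, and *high* otherwise. Let $\mathcal L$ be the set of low variables. Every element of $\mathcal P_{d-1}$ is $\mathcal L$-measurable. Inequalities between random variables are meant almost surely.

**Lemma 6.1.** *Let $f\in\mathcal P_{2d}$ be non-negative. There is a largest $\mathcal L$-measurable random variable $f_*$ with $f_*\le f$. It satisfies $f_*\ge0$ and $f-f_*\in\mathcal C$. If $f\in\mathcal C$, then $f_*\in\mathcal C_{\mathcal L}$.*

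*Proof.* A Hermite product of weight at most $2d$ has degree at most two in the high variables. If this degree is two, the product involves only variables of weight $d$. The terms of this last kind in $f$ define a Hilbert–Schmidt quadratic form on $\mathcal G_d$. We diagonalize it by changing the basis of $\mathcal G_d$, which does not affect $\mathcal L$, $\mathcal C$ or $\mathcal C_{\mathcal L}$. Thus
$$f=L_0+\sum_{a\ge1}\big(\lambda_a(Z_a^2-1)+2L_aZ_a\big)$$
in $L^2$. Here the $Z_a$ are countably many distinct high variables, and $L_0\in\mathcal P_{2d}$ and $L_a\in\mathcal P_d$ are $\mathcal L$-measurable. The real number $\lambda_a$ is zero unless $Z_a$ has weight $d$.

The partial sum through $a=k$ is $f^{(k)}=\mathbb E[f\mid\mathcal L,Z_1,\dots,Z_k]\ge0$. The $Z_a$ are independent of $\mathcal L$ and have full support. So, almost surely, $f^{(k)}$ is a non-negative quadratic on all of $\mathbb R^k$. Hence $\lambda_a\ge0$, and $L_a=0$ whenever $\lambda_a=0$.

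Discard the indices with $\lambda_a=0$. Then
$$f^{(k)}=\ell_k+\sum_{a\le k}\lambda_a\Big(Z_a+\frac{L_a}{\lambda_a}\Big)^2,\qquad\ell_k=L_0-\sum_{a\le k}\Big(\lambda_a+\frac{L_a^2}{\lambda_a}\Big)\ge0.$$
The $\ell_k$ decrease to a limit $f_*\ge0$, and they converge in $L^2$ because $0\le\ell_k\le L_0$. Since $f^{(k)}-\ell_k\in\mathcal C$, we get $f-f_*\in\mathcal C$. In particular $f_*\le f$.

Suppose $T\le f$ is $\mathcal L$-measurable. We may replace $T$ by $\max\{T,0\}$, which is integrable. Conditioning gives $T\le f^{(k)}$, and minimizing over $Z_1,\dots,Z_k$ gives $T\le\ell_k$. Thus $T\le f_*$.

Finally, suppose $f\in\mathcal C$, and let $\mathcal B=\mathcal L\cup\{Z_1,\dots,Z_k\}$. By Lemma 5.5, $f^{(k)}\in\mathcal C_{\mathcal B}$. Each $\mathcal B$-measurable element of $\mathcal P_{2d}$ has a unique expression
$$c_0+\sum_ac_aZ_a+\sum_{a\le a'}c_{aa'}Z_aZ_{a'},$$
where $c_0\in\mathcal P_{2d}$ and $c_a\in\mathcal P_d$ are $\mathcal L$-measurable and $c_{aa'}\in\mathbb R$. These coefficients depend continuously on the element.

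The substitution $Z_a\mapsto-L_a/\lambda_a$ is therefore a continuous linear map on this space. It sends the square of a $\mathcal B$-measurable element of $\mathcal P_d$ to the square of an $\mathcal L$-measurable element of $\mathcal P_d$. It also sends $f^{(k)}$ to $\ell_k$. Hence $\ell_k\in\mathcal C_{\mathcal L}$ for all $k$, and $f_*\in\mathcal C_{\mathcal L}$. ∎

### 6.2 Profiles

We now record how $f$ can be distributed jointly with polynomials of low degree. The definition is modeled on the quotient sets used in the theory of graph limits [Lov12].

**Definition 6.2.** Fix a sequence $t_1,t_2,\dots$ in $\{1,\dots,d-1\}$ that takes each value infinitely often.

1. A sequence $W=(W_1,W_2,\dots)$ of polynomials is *admissible* if $\deg W_l\le t_l$ and $\|W_l\|\le1$ for all $l$. A sequence in the limit space is admissible if $W_l\in\mathcal P_{t_l}$ and $\|W_l\|\le1$ for all $l$.
2. Let $\psi_1,\psi_2,\dots$ enumerate the sines and cosines of the rational linear forms in finitely many coordinates of $(f,W)$.
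3. The *$k$-profile* of a polynomial $f$ is the set
$$\Lambda_k(f)=\big\{(\mathbb E\psi_i(f,W))_{i\le k}:W\text{ admissible}\big\}\subseteq\mathbb R^k.$$

We compare profiles by Hausdorff distance in the maximum norm.

**Lemma 6.3.** *For every $\epsilon>0$ there is a $k=k(d,\epsilon)$ with the following property, for all $n$. If $f\in\mathcal Y$, $\deg f'\le2d$, $\|f'\|\le2$ and $\operatorname{dist}(f',\mathcal Y)\ge\epsilon$, then $\Lambda_k(f)$ and $\Lambda_k(f')$ are at distance at least $1/k$.*

*Proof.* Otherwise, for every $j$ there is such a pair $f_j,f'_j$ whose $j$-profiles are at distance less than $1/j$. Put $f=[f_j]\in\mathcal C$ and $f'=[f'_j]$.

We claim that for every admissible $W$ in the limit space there is an admissible $W'$ such that $(f,W)$ and $(f',W')$ have the same law. Choose representatives of $W$, rescaled to be admissible for each $j$. For each $j$, choose an admissible sequence for $f_j'$ that matches the first $j$ expectations to within $1/j$. Let $W'$ be the limit of these sequences. The finite-dimensional characteristic functions of $(f,W)$ and $(f',W')$ agree at rational points, which proves the claim. The claim also holds with $f$ and $f'$ exchanged.

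In particular, $f'\ge0$ and $\|f'\|=\|f\|\le1$. So Lemma 6.1 applies to both $f$ and $f'$.

By that lemma, $f_*$ is an $L^2$ limit of sums of squares $s_r(W)$ of polynomials of weight at most $d$ in low variables. Only countably many variables occur, and we list them in an admissible $W$, placing a variable of weight $t$ in a position with $t_l=t$. Take $W'$ from the claim.

The elements $s_r(W')$ lie in $\mathcal C_{\mathcal L}$. They converge in $L^2$ to some $T\in\mathcal C_{\mathcal L}$, and $(f',T)$ has the law of $(f,f_*)$. Thus $T\le f'$, and consequently
$$T\le f'_*,\qquad\mathbb ET=\mathbb Ef_*.$$

In the other direction, $f'_*$ is a Borel function of countably many low variables. The claim gives an $\mathcal L$-measurable $T'\le f$ with the law of $f'_*$. Hence $\mathbb Ef'_*\le\mathbb Ef_*=\mathbb ET$, which forces $f'_*=T$.

Now $f'=(f'-f'_*)+T\in\mathcal C$. By Lemma 5.5, $\operatorname{dist}(f'_j,\mathcal S)\to0$ along $\omega$. Since $\|f'\|\le1$, rescaling shows that $\operatorname{dist}(f'_j,\mathcal Y)\to0$ as well. This is a contradiction. ∎

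### 6.3 The tester

Let $k$ be as in Lemma 6.3. The tester works as follows.

1. Reject if $\frac1m\sum_if(p_i)^2>2$.
2. Form the empirical profile $\widehat\Lambda_k$, by replacing each expectation $\mathbb E\psi_i(f,W)$ with its average over the samples.
3. Accept if and only if $\widehat\Lambda_k$ is at distance less than $1/(2k)$ from $\Lambda_k(s)$ for some $s\in\mathcal Y$.

**Theorem 6.4.** *This is a two-sided tester when $m\ge C(d,\epsilon)\,n^{d-1}$.*

*Proof.* We have $\operatorname{Var}(f^2)\le81^d\|f\|^4$. By Chebyshev's inequality, with probability at least $0.9$, step 1 passes an input with $\|f\|\le1$ and rejects an input with $\|f\|>2$.

Each $\psi_i(f,W)$ with $i\le k$ is the sine or cosine of $a_if+g$. Here $a_i$ is a fixed number, $\deg g\le d-1$, and $\|g\|\le L$ for some $L$ depending only on $k$. Expanding in the Hermite basis and using Cauchy–Schwarz gives
$$\mathbb E\sup_{\deg g\le d-1,\ \|g\|\le L}\Big|\sum_j\sigma_jg(p_j)\Big|\le L\sqrt{m\binom{n+d-1}{d-1}}.$$
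By (3) and Markov's inequality, $\widehat\Lambda_k$ is within $1/(3k)$ of $\Lambda_k(f)$ with probability at least $0.9$.

On this event, step 3 accepts every $f\in\mathcal Y$. If instead $\|f\|\le2$ and $\operatorname{dist}(f,\mathcal Y)\ge\epsilon$, Lemma 6.3 puts $\widehat\Lambda_k$ at distance at least $2/(3k)$ from the profile of every member of $\mathcal Y$. So step 3 rejects. ∎

**Remark 6.5.** The constant $C(d,\epsilon)$ comes from a compactness argument, and we have no explicit bound on it. We also make no claim about the running time of this tester.

## 7 A non-negative polynomial that looks like a sum of squares

In this section we prove that $m_2(n,d,\epsilon)\ge cn^{d-1}$ for small $\epsilon$, which completes the proof of Theorem 1.1.

### 7.1 Construction of the polynomials

Identify $\mathbb R^8$ with $\mathbb H^2$, where $\mathbb H$ denotes the quaternions, and keep the real inner product.

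**Definition 7.1.** For $y,z\in\mathbb R^8$, let
$$F_{\rm yes}(y,z)=|y|^2(z_1^2+z_2^2+z_3^2+z_4^2),\qquad F_{\rm no}(y,z)=|y|^2|z|^2-\sum_{q\in\{1,\mathbf i,\mathbf j,\mathbf k\}}\langle yq,z\rangle^2.$$

The four vectors $yq$ are orthogonal and have length $|y|$. So for fixed $y$, each form is $|y|^2$ times the squared length of an orthogonal projection of $z$ of rank four. In particular, when $z$ is a standard Gaussian, both forms have the law $|y|^2\chi^2_4$.

**Lemma 7.2** (Ge–Tang [GT18]). *$F_{\rm no}$ is not a sum of squares.*

*Proof.* Suppose $F_{\rm no}=\sum_a\beta_a^2$. Comparing highest and lowest degrees in $y$ and in $z$ shows that each $\beta=\beta_a$ is bilinear. Since $F_{\rm no}(y,yq)=0$, we have $\beta(y,yq)=0$ for all $q\in\mathbb H$.

Polarizing gives $\beta(y,zq)=-\beta(z,yq)$. The case $q=1$ shows that $\beta$ is antisymmetric, so $\beta(y,zq)=\beta(yq,z)$ for all $q$. Then
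$$\beta(y,z\mathbf{ij})=\beta(y\mathbf j,z\mathbf i)=\beta(y\mathbf{ji},z)=\beta(y,z\mathbf{ji})=-\beta(y,z\mathbf{ij}).$$
So every $\beta_a$ is zero, which is impossible because $F_{\rm no}\ne0$. ∎

We let the tester see $y$, and we replace $z$ by random polynomials of degree $d-1$.

**Definition 7.3.** Let $\varphi(x)$ be the feature vector of order $d-1$ in variables disjoint from $y$, with $b=\lfloor(n-8)/(d-1)\rfloor$ and $N=b^{d-1}$. Let $\Theta$ be an $8\times N$ matrix with independent $\mathcal N(0,1/N)$ entries. With $\alpha=3^{-d}/128$, put
$$f_{\rm yes}=\alpha F_{\rm yes}(y,\Theta\varphi(x)),\qquad f_{\rm no}=\alpha F_{\rm no}(y,\Theta\varphi(x)).$$

Both polynomials have degree $2d$.

### 7.2 Analysis of the distance

**Lemma 7.4.** *There is an $\epsilon_1>0$, depending only on $d$, such that with probability $1-o(1)$ we have $f_{\rm yes}\in\mathcal Y$, $\|f_{\rm no}\|\le1$ and $\operatorname{dist}(f_{\rm no},\mathcal S)\ge\epsilon_1$.*

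*Proof.* View each row of $\Theta$ as a tensor of order $d-1$. Call $\Theta$ *$\eta$-regular* if $\|\Theta\Theta^T-I\|\le\eta$ and every flattening of every row has operator norm at most $\eta$. When $d=2$ there are no flattenings.

A flattening is a $b^a\times b^{d-1-a}$ Gaussian matrix with $0<a<d-1$. Its expected norm is at most $(b^{a/2}+b^{(d-1-a)/2})/\sqrt N\le2/\sqrt b$. Also $\Theta\Theta^T\to I$ in probability. So for fixed $\eta$, the matrix $\Theta$ is $\eta$-regular with probability $1-o(1)$.

Both polynomials lie pointwise between 0 and $\alpha|y|^2|\Theta\varphi|^2$. If $\Theta$ is $1$-regular, this sum of squares has mean at most $128\alpha$, so its norm is at most 1 by (2). This proves the first two assertions.

It remains to show that, for some $\eta>0$, every $\eta$-regular $\Theta$ gives $\operatorname{dist}(f_{\rm no},\mathcal S)\ge\eta$. If not, take a counterexample $\Theta_j$ for each $\eta=1/j$, and pass to the limit of Section 5.

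The coordinates of $y$ become elements of $\mathcal G_1$. Each coordinate of $\Theta_j\varphi$ is multilinear and homogeneous, so it equals $I_{d-1}(T)$, where $T$ is the symmetrization of the corresponding row. A flattening of $T$ is an average of flattenings of that row, padded with zeros. By Lemma 5.3, the coordinates of $z=[\Theta_j\varphi]$ lie in $\mathcal G_{d-1}$.

The sixteen coordinates of $(y,z)$ are orthonormal, so we may include them among the variables. Call this set $\mathcal B$. Lemma 5.5 gives $F_{\rm no}(y,z)\in\mathcal C$, and then $F_{\rm no}(y,z)\in\mathcal C_{\mathcal B}$. The sums of squares of degree at most $2d$ in sixteen variables form a closed cone. Hence $F_{\rm no}$ is a sum of squares, contradicting Lemma 7.2. ∎

### 7.3 Analysis of the samples

Given the sample points, put $Z_i=\sqrt N\,\Theta u_i\in\mathbb R^8$. These vectors are jointly Gaussian with covariance $K\otimes I_8$. When $m$ is of order $N$, their joint law is far from a product measure. However, our forms are even in $z$, and we show that forgetting the sign of each $Z_i$ removes almost all of the dependence.

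We use a second moment computation, as in lower bounds for phase retrieval [MM19]. To handle tensor features and exact values, we bound the second moment with a potential function.

**Theorem 7.5.** *Let $\mu_K$ be the law of $(\sigma_1Z_1,\dots,\sigma_mZ_m)$ given the sample points, and let $\nu=\mathcal N(0,I_{8m})$. If $b$ is large and $m\le cN$, then $\mathbb E\,d_{TV}(\mu_K,\nu)\le1/10$.*

*Proof.* Let $U_i$ have columns $u_1,\dots,u_i$. Put $R_i=U_i^TU_i-I$ and $S_i=\operatorname{diag}(\sigma_1,\dots,\sigma_i)$. Let $\Gamma_i$ be the event $\|R_i\|\le1/4$. These events decrease with $i$ and do not depend on the signs. We drop the subscript when $i=m$.

**Step 1: reduction to a determinant.** For symmetric $A,A'$ of norm at most $1/4$, a Gaussian integral gives
$$\int\frac{d\mathcal N(0,I+A)}{d\mathcal N(0,I)}\,\frac{d\mathcal N(0,I+A')}{d\mathcal N(0,I)}\,d\mathcal N(0,I)=\det(I-AA')^{-1/2}.$$
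The measure $\mu_K$ is the average over $S$ of $\mathcal N(0,I+SRS)^{\otimes8}$. The product of two independent uniform sign matrices is again uniform. So on $\Gamma$,
$$1+\chi^2(\mu_K\|\nu)=\mathbb E_S\det(I-SRSR)^{-4}\le\mathbb E_S\det(I-SR)^{-8}.\tag{8}$$
For the inequality, factor the determinant as $\det(I-SR)\det(I+SR)$. Then use Cauchy–Schwarz and the symmetry $S\mapsto-S$.

**Step 2: adding one sample at a time.** Put $B_0=0$, and on $\Gamma_i$ put
$$B_i=U_i(S_i-R_i)^{-1}U_i^T.$$
Then $\|B_i\|\le\frac54\cdot\frac43<2$. On $\Gamma_{i-1}$ define
$$\xi_i=u_i^TB_{i-1}u_i,\qquad v_i=(I+B_{i-1})u_i.$$
We have $|v_i|\le3$. On $\Gamma_i$ we also have $|U_{i-1}^Tu_i|\le1/4$, so $|\xi_i|\le\frac1{16}\cdot\frac43=\frac1{12}$.

Since $R_i$ has zero diagonal, the Schur complement of $S_{i-1}-R_{i-1}$ in $S_i-R_i$ is $\sigma_i-\xi_i$. The block determinant and block inverse formulas give, on $\Gamma_i$,
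$$\det(I-S_iR_i)=\prod_{j\le i}(1-\sigma_j\xi_j),\qquad B_i=B_{i-1}+\frac{\sigma_i+\xi_i}{1-\xi_i^2}\,v_iv_i^T.\tag{9}$$

For a symmetric $N\times N$ matrix $B$, define
$$\|B\|_\circ=N\big(\mathbb E_u(u^TBu)^2\big)^{1/2},$$
where $u$ is a fresh normalized feature vector. This seminorm comes from a positive semidefinite bilinear form, and (5) gives $\|vv^T\|_\circ\le C|v|^2$.

Write $\rho=\|B_{i-1}\|_\circ$. Expanding the square in (9) shows that on $\Gamma_i$,
$$\|B_i\|_\circ^2\le\rho^2+2(\sigma_i+\xi_i)\beta+C,\tag{10}$$
where $|\beta|\le C\rho$. Neither $\beta$ nor $\xi_i$ depends on $\sigma_i$.

**Step 3: the potential.** Let $a\ge0$. Combine (10) with $-\log(1-t)\le t+t^2$ for $|t|\le1/2$ and with $\cosh t\le e^{t^2/2}$. On $\Gamma_i$ this gives
$$\begin{aligned}\mathbb E_{\sigma_i}\Big[(1-\sigma_i\xi_i)^{-8}e^{a\|B_i\|_\circ^2}\Big]&\le\exp\Big(a\rho^2+Ca+8\xi_i^2+2a\xi_i\beta+\tfrac12(8\xi_i+2a\beta)^2\Big)\\&\le\exp\big(a\rho^2+C(a+a^2\rho^2+\xi_i^2)\big).\end{aligned}$$

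Next we average over $u_i$. Since $|\xi_i|\le1/12$ on $\Gamma_i$, we have $1_{\Gamma_i}e^{C\xi_i^2}\le1+C'\xi_i^2$. By the definition of the seminorm, $\mathbb E_{u_i}\xi_i^2=\rho^2/N^2$. So there is a constant $C_1$, depending only on $d$, such that on $\Gamma_{i-1}$,
$$\mathbb E_{u_i,\sigma_i}\Big[1_{\Gamma_i}(1-\sigma_i\xi_i)^{-8}e^{a\|B_i\|_\circ^2}\Big]\le\exp\Big(C_1a+\Big(a+C_1a^2+\frac{C_1}{N^2}\Big)\rho^2\Big).\tag{11}$$

Assume $m\le N/(2C_1)$, and put $a_i=2C_1(m-i)/N^2$. Then $a_i\le1/N$, so
$$a_i+C_1a_i^2+C_1/N^2\le a_{i-1}.$$
Define $X_0=1$. For $i\ge1$, let
$$X_i=\det(I-S_iR_i)^{-8}\exp\big(a_i\|B_i\|_\circ^2\big)$$
on $\Gamma_i$, and let $X_i=0$ elsewhere. By (9) and (11), $\mathbb EX_i\le e^{C_1a_i}\,\mathbb EX_{i-1}$. Since $a_m=0$, inequality (8) gives
$$\mathbb E\big[1_\Gamma\big(1+\chi^2(\mu_K\|\nu)\big)\big]\le\mathbb EX_m\le e^{C_1^2m^2/N^2}.$$

Using $d_{TV}\le\frac12\sqrt{\chi^2}$ and Jensen's inequality, we conclude that
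$$\mathbb E\,d_{TV}(\mu_K,\nu)\le\Pr[\Gamma^c]+\tfrac12\Big(e^{C_1^2m^2/N^2}-1+\Pr[\Gamma^c]\Big)^{1/2}.$$
By Lemma 4.2, this is at most $1/10$ when $c$ is small and $b$ is large. ∎

*Proof of Theorem 1.1.* Theorems 1.2 and 6.4 give everything except the two-sided lower bound. Let $\epsilon\le\epsilon_1$ and $m\le cN$.

Given the sample points, the values of the two random inputs are
$$\alpha\,\frac{|\varphi_i|^2}{N}\,F(y_i,Z_i)=\alpha\,\frac{|\varphi_i|^2}{N}\,F(y_i,\sigma_iZ_i),\qquad F\in\{F_{\rm yes},F_{\rm no}\}.$$
Suppose we replace $\mu_K$ by $\nu$. For either choice of $F$, the values become independent, and the $i$th has the law $\alpha N^{-1}|\varphi_i|^2|y_i|^2\chi^2_4$. By Theorem 7.5 and the triangle inequality, the tester's views of $f_{\rm yes}$ and $f_{\rm no}$ are therefore within $1/5$ in total variation.

By Lemma 7.4, a two-sided tester would accept $f_{\rm yes}$ with probability at least $2/3-o(1)$ and $f_{\rm no}$ with probability at most $1/3+o(1)$. This is impossible for large $n$. Hence $m_2(n,d,\epsilon)>cN=\Omega(n^{d-1})$. ∎

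## 8 Future Work

Theorem 1.1 determines the dependence on $n$ in both error models. The following questions remain open.

1. How does $m_2(n,d,\epsilon)$ depend on $\epsilon$? Can $O(n^{d-1})$ samples be achieved in polynomial time?
2. Can the logarithmic factor in Theorem 1.2 be removed?
3. How many queries are needed when the tester may choose its points? This part of the first question of [PY17] is not addressed here.
4. How large can $\epsilon_0$ be as a function of $d$?
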